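# A Multi-Way Cheeger Inequality for Explainable Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Argov and Wagner [2] base their spectral approach to explainable clustering on a geometric Cheeger inequality: a graph on points in $\mathbb R^d$ whose edges are short, relative to the variance of the points, has a coordinate cut of low conductance. That inequality covers a tree with two leaves. We extend it to any number of leaves. If $R_k$ is the same ratio with the variance replaced by the optimal $(k-1)$-means cost, then some axis-aligned decision tree with exactly $k$ leaves has multi-way normalized cut $O(k\log^4k)\sqrt{R_k}$. The bound holds for every weighted graph, has no dependence on the dimension or the number of points, and is attained by an efficient algorithm. We also prove a lower bound of $\Omega(k\log k)\sqrt{R_k}$, and show that the greedy algorithm of [2] has no guarantee of this form even for $k=3$.

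## 1 Introduction

A clustering is easier to trust when each assignment can be justified by a few tests on individual features. Moshkovitz et al. [13] formalized this by requiring the clusters to be the leaves of a decision tree that thresholds one coordinate at each node. Most of the resulting theory concerns objectives defined by centroids, such as $k$-means and $k$-medians.

Argov and Wagner [2] proposed to describe the data by a graph instead. Their algorithm SpEx seeks a tree that minimizes the multi-way normalized cut, which is the sum of the conductances of the leaves. Their main theorem [2, Theorem 2.2] gives one coordinate cut of normalized cut $O(\sqrt{R_2})$, where $R_2$ is the mean squared length of an edge divided by the mean squared distance between two random points.

**Limitations of the current bound.** The theorem bounds the objective only for two leaves. Applying it inside a cell controls the new edges that are cut, but not the boundary that a leaf inherits from its ancestors. A cut that is very sparse for two heavy clusters may sever a light cluster that is later needed as a leaf. Section 3.3 shows that this defeats SpEx on six points in the plane.

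**Our results.** We bound the objective of the whole tree. Let $R_k$ be the ratio in which the optimal $(k-1)$-means cost takes the place of the variance, which is the optimal $1$-means cost.

- For every graph and every $k\ge2$, there is a tree with exactly $k$ leaves and normalized cut $O(k\log^4k)\sqrt{R_k}$ (Theorem 2.2). The case $k=2$ is the theorem of [2], up to a constant.
- The factor $k\log^4k$ cannot be lowered below order $k\log k$ (Theorem 3.1). Moreover, the $(k-1)$-means cost cannot be replaced by the $(k-2)$-means cost.

### 1.1 Related Work

The closest result is [2, Theorem 2.2]. It generalizes a theorem of Dong et al. [3], which builds on [1]. We know of no previous extension to the normalized cut of a tree with more leaves.

Higher-order Cheeger inequalities [8, 10] find many sparse sets in terms of Laplacian eigenvalues. Li [9] recently obtained $k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$, and reports an independent proof by Lau. These sets need not cover the graph or be described by the given features, so the results do not yield decision trees. Kwok et al. [7] relate $\lambda_k$ to the approximation of a real function by a step function, a one-dimensional precedent for our use of the $k$-means cost.

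Work on the price of explainability [4, 5, 6, 11, 12, 13] bounds distances to centroids rather than conductances, and we borrow several of its devices. These are choosing a cut by a ratio of cost to progress [4], halving diameters in phases [11], and setting aside cuts that matter at much finer scales [5, 11]. The quadratic distribution of thresholds around a median comes from the usual proof of Cheeger's inequality, and was used for trees in [12]. We also use the heavy path decomposition of [15].

## 2 Multi-Way Spectral Explainable Clustering

Let $G$ be an undirected weighted graph without isolated vertices on a finite set $X\subset\mathbb R^d$. Scale the weights so that $\sum_{x,y}w(x,y)=1$, where sums run over ordered pairs. Write $\pi(x)=\sum_yw(x,y)$, and call $\pi(S)$ the *mass* of $S$. The conductance of $S$ is
$$\psi(S)=w(S,X\setminus S)/\pi(S).$$

A *cut* $\sigma=(j,\tau)$ has the two sides $\{x_j\le\tau\}$ and $\{x_j>\tau\}$. A *threshold tree* $T$ partitions $X$ by recursive cuts into nonempty leaf cells $B_\ell$. Its normalized cut is $\bar\Psi(T)=\sum_\ell\psi(B_\ell)$. All norms are Euclidean.

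### 2.1 The Multi-Way Inequality

**Definition 2.1.** For $2\le k\le|X|$, let
$$\mathcal E=\sum_{x,y}w(x,y)\|x-y\|^2,\qquad V_{k-1}=\min_{C\subset\mathbb R^d,\ |C|\le k-1}\ \sum_x\pi(x)\,\mathrm{dist}(x,C)^2,\qquad R_k=\frac{\mathcal E}{2V_{k-1}}.$$

**Theorem 2.2.** For every such graph and every $2\le k\le|X|$, there is a threshold tree $T$ with exactly $k$ leaves such that
$$\bar\Psi(T)\le O(k\log^4k)\sqrt{R_k}.$$
The implied constant is absolute.

The proof is in Appendix A. Since $2V_1=\mathbb E_{x,y\sim\pi}\|x-y\|^2$, the ratio $R_2$ is exactly the one in [2]. The bound there is printed with constant $1$, but a larger constant is needed: a single edge has $\bar\Psi=2$ and $R_2=2$.

In words, if edges are short compared with the error of the best $k-1$ centers, then the data has $k$ explainable clusters of small average conductance. No balance or separation is assumed.

### 2.2 Tree Construction

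The algorithm works from coarse distance scales to fine ones. At scale $D$, it splits a cell into parts of mass at least $t/D^2$, for a fixed $t$, until the cell is essentially of diameter $D/2$. A lighter set is cut off only if it can serve as a leaf immediately. To control inherited boundary, an endpoint of a cut edge is *tethered* to a heavy set nearby, and later cuts pay for separating the two.

**Parameters.** Fix optimal centers for $V=V_{k-1}$, and let $c(x)$ be the center nearest to $x$. If $\mathcal E=0$ or $\mathcal E\ge V$, every tree with $k$ leaves satisfies the theorem, so assume $0<\mathcal E<V$. Let $A$ be a large absolute constant, and let $L=O(\log k)$ be the least positive integer with $2^L\ge AkL$. Set
$$K=2^L\le2AkL,\qquad t=V/K,\qquad \Lambda=AL,\qquad \lambda=A^2L^4\sqrt{\mathcal E/V}.$$

**Nodes and windows.** A node $u$ has a cell $B_u\subseteq X$, a scale $D_u$, a mass threshold $m_u=t/D_u^2$, and a set $N_u\subseteq B_u$ of *stragglers*. Put $\kappa_u(x)=K$ for $x\in N_u$, and $\kappa_u(x)=1$ otherwise. We omit the subscript when the node is clear.

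If $\pi(B)\ge2m$, the *window* $Q(B,m)=\prod_j[a_j,b_j]$ is the box given by
$$[a_j,b_j]=\{\tau:\ \pi(B\cap\{x_j\le\tau\})\ge m\ \text{ and }\ \pi(B\cap\{x_j\ge\tau\})\ge m\}.$$
A cut $(j,\tau)$ *crosses* this box if $a_j<\tau<b_j$. To *clip* a point to a box is to replace it by the nearest point of the box.

**Fees and tethers.** Let $\mathrm{sep}(\sigma)$ be the set of ordered pairs in $B$ that $\sigma$ separates. For $x\in B$, minimize
$$h=\frac{4t}{\pi(Z)}+\Lambda D\rho,\qquad\text{where }\rho=\max_{z\in Z}\|x-z\|,\tag{1}$$
over nonempty sets $Z\subseteq B$ on the same side of $\sigma$ as $x$. If the minimum is at most $D^2$, it is the *fee* of $x$. Otherwise the fee is the *flat fee* $\kappa(x)D^2$.

When a Split step below performs $\sigma$ at $u$, each $(x,y)\in\mathrm{sep}(\sigma)$ whose minimum is at most $D^2$ creates a *tether* $(x,Z,\rho)$ of weight $w(x,y)$, using a minimizer $Z$. The tether *holds* at a node $v$ of the subtree of $u$ if
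$$x\in B_v,\qquad \pi(Z\cap B_v)\ge\pi(Z)/2,\qquad \pi(Z)\ge4m_v,\qquad \rho\le D_v.\tag{2}$$
It holds at $u$, and once it fails, it fails at all descendants.

At a node $v$, let $i$ range over the previously created tethers that hold there, and define
$$\mathrm{loss}(\sigma)=\sum_iw_i\,\frac{\pi\{z\in Z_i\cap B_v:\sigma\text{ separates }z\text{ from }x_i\}}{\pi(Z_i)},$$
$$\mathrm{price}(\sigma)=\sum_{(x,y)\in\mathrm{sep}(\sigma)}w(x,y)\,\mathrm{fee}(x,\sigma)+D^2\,\mathrm{loss}(\sigma).$$

**Progress.** At scale $D$, divide $X$ into *groups*. For each center $c$, the points with $c(x)=c$ and $\|x-c\|\le D/20$ form a group located at $c$. Every other point forms a group located at itself. Two groups are *far* if their locations, clipped to $Q(B,m)$, are more than $D/5$ apart. For $B'\subseteq B$, let
$$\theta_{B'}(g)=\min\{\pi(g\cap B'),K^3m\},\qquad \Pi(B')=\sum_{(g,g')\text{ far}}\theta_{B'}(g)\,\theta_{B'}(g').$$
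The node is *closing* if $\Pi(B)\le m^2/K^4$. At a closing node, every cut has *progress* $\delta(\sigma)=1$. Otherwise, a cut with sides $B_1,B_2$ has progress
$$\delta(\sigma)=\max\Big\{0,\ 1-\frac{\Pi(B_1)+\Pi(B_2)}{\Pi(B)}\Big\}.$$

---

**Algorithm 1.** The root has $B=X$, $N=\emptyset$, and a scale $D\ge\mathrm{diam}(X)$ large enough that $m\le\min_x\pi(x)$. Process nodes in depth-first order. Halt as soon as the tree has $k$ leaves, or when no node remains to be processed. At each node, perform the first applicable step. Unless stated otherwise, a child inherits the scale and the stragglers that lie in its cell.

1. **Stop.** If $\pi(B)<2m$, the node is a *finished* leaf.
2. **Peel.** Suppose some cut $\sigma$ has a side $S\subset B$ with $0<\pi(S)<m$ and
$$w(S,X\setminus B)+\sum_{(x,y)\in\mathrm{sep}(\sigma)}w(x,y)\kappa(x)+\mathrm{loss}(\sigma)\le\lambda\pi(S).\tag{3}$$
Perform this cut, pricing it with flat fees only. The child $S$ is a finished leaf, called *peeled*.
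3. **Halve.** If the diagonal of $Q(B,m)$ is at most $D/2$, create a single child with the same cell, scale $D/2$, and no stragglers.
4. **Split.** Among the cuts that cross $Q(B,m)$ and have positive progress, perform one that minimizes $\mathrm{price}(\sigma)/\delta(\sigma)$. If the node is closing, choose a group $g_0$ such that the groups far from it have total weight $\theta_B$ at most $m/K^4$. Add the points of those groups to the children's stragglers, and give both children scale $D/2$.

Output the tree with its Halve nodes contracted.

---

The group $g_0$ exists by averaging, since $\sum_g\theta_B(g)\ge m$. Lemma A.3 shows that a cut of positive progress exists. The algorithm terminates because it makes at most $k-1$ cuts and each Halve step quadruples $m$.

### 2.3 The Clique Graph

Let $\mathcal C$ be a reference clustering without singleton clusters. As in [2, Appendix A.2], join each pair in a cluster $C_i$ by an edge of weight $1/(|C_i|-1)$. Then $\pi$ is uniform and $\mathcal E\le4\,\mathrm{cost}(\mathcal C)/|X|$, where the cost is the sum of squared distances to the cluster means. Theorem 2.2 gives a tree with $k$ leaves and average conductance
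$$O(\log^4k)\sqrt{\mathrm{cost}(\mathcal C)/\mathrm{OPT}_{k-1}},$$
where $\mathrm{OPT}_{k-1}$ is the optimal $(k-1)$-means cost. For an optimal $k$-means clustering, the ratio under the root is the clusterability measure of Ostrovsky et al. [14].

### 2.4 Computational Efficiency

Optimality of the centers is used only in the last step of the proof. Any constant-factor approximation to weighted $(k-1)$-means suffices there, after enlarging $A$ and letting $V$ be its cost. A cell has at most $d|X|$ distinct cuts, and the set $Z$ in (1) can be taken to be a ball around $x$ intersected with its side. Given the centers, the number of arithmetic operations is therefore polynomial in $|X|$, $d$ and $\log(D_{\rm root}/\sqrt t)$.

## 3 Lower Bounds

### 3.1 A Logarithmic Loss Is Necessary

**Theorem 3.1.** For every $k\ge2$, there are graphs with arbitrarily small $R_k>0$ in which every threshold tree with $k$ leaves has $\bar\Psi(T)\ge\frac1{128}k\ln k\,\sqrt{R_k}$.

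*Proof.* Take an integer $n\ge\max\{4,\ln k\}$, and let $d=\lceil8\ln(2k)\rceil$ and $X=\{0,\dots,n\}^d$. Join $x$ and $y$ when $|x_j-y_j|=1$ for all $j$, with equal weights. Then $\mathcal E=d$, and $\pi$ is a product of copies of a distribution $\pi_1$ whose atoms have mass at most $1/n$.

Fix $c\in\mathbb R^d$ and draw $x\sim\pi$. Each coordinate satisfies $|x_j-c_j|>n/8$ with probability at least $1/2$. By Hoeffding's inequality, fewer than $d/4$ coordinates do so with probability at most $e^{-d/8}\le1/(2k)$. A union bound over the centers gives $V_{k-1}\ge dn^2/512$, so $\sqrt{R_k}\le16/n$.

A leaf cell $B$ is a product of intervals with $\pi_1$-masses $\alpha_j$, not all equal to $1$. Take one random walk step from $\pi$ conditioned on $B$. The coordinates move independently, and if $\alpha_j<1$, then coordinate $j$ exits its interval with probability at least $1/(2n\alpha_j)$. Since $1/\alpha\ge1+\ln(1/\alpha)$,
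$$\psi(B)\ge1-\exp\Big(-\frac{1+\ln(1/\pi(B))}{2n}\Big).$$
At least $k/2$ leaves have mass at most $2/k$, and each of them has $\psi(B)\ge\ln k/(4n)$. ∎

### 3.2 The Index $k-1$ Is Necessary

For $k\ge3$, place $k-1$ disjoint edges of equal weight and unit length on a line. Any partition into $k$ parts cuts an edge, so $\bar\Psi\ge1/k$. As the edges move apart, $\mathcal E/V_{k-2}\to0$.

### 3.3 The Greedy Tree Does Not Suffice

SpEx repeatedly makes the cut that gives the smallest value of $\bar\Psi$. For small $\eta>0$, consider the points
$$a=(0,0),\quad a'=(0,\eta),\quad b=(1,0),\quad b'=(1,\eta),\quad c=(0,1/\eta),\quad c'=(1,1/\eta).$$
Give $aa'$ and $bb'$ weight $1$, give $cc'$ weight $\eta^2$, and give $ac$ weight $\eta^3$, before normalization. Then $\mathcal E=O(\eta)$. Two of $a,b,c$ share a center in any $2$-means solution, so $V_2=\Omega(1)$ and $R_3=O(\eta)$.

The three available cuts have values $\Theta(\eta^2)$, $\Theta(\eta)$ and $\Theta(1)$. The best is the vertical one, which leaves three points on each side. Any second cut then creates a singleton, so SpEx returns $\bar\Psi\ge1$. Theorem 2.2 gives $O(\sqrt\eta)$.

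**Conclusion and limitations.** The geometric Cheeger inequality extends to whole trees with a polylogarithmic loss per leaf. A factor of $\log^3k$ remains between our upper and lower bounds. Like the two-leaf inequality, Theorem 2.2 is a bound in terms of the geometry of the data, and is not an approximation ratio against the best tree. We have not evaluated Algorithm 1 empirically.

## A Proof of Theorem 2.2

Sections A.1 and A.2 establish the geometry of the cells and the rate of progress. Section A.3 defines the *drift*, which measures how far clipping moves the points. Sections A.4 and A.5 bound the inherited boundary and the drift by the total price. Section A.6 bounds the total price in terms of the drift, and Section A.7 combines the bounds.

The symbol $\lesssim$ hides absolute constants that do not depend on $A$. We work with the tree before contraction. A *route* is a root-to-leaf path, and $\ell(x)$ is the leaf containing $x$. Write $V^{(j)}=\sum_x\pi(x)(x_j-c(x)_j)^2$, so that $\sum_jV^{(j)}=V$.

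### A.1 Geometry of the Cells

Let $\mathrm{med}(Z)$ be a coordinatewise $\pi$-median of $Z$. The following properties are immediate from the definition of the window $Q(B,m)$.

- It shrinks when $B$ shrinks or $m$ grows.
- It contains $\mathrm{med}(Z)$ whenever $Z\subseteq B$ and $\pi(Z)\ge2m$.
- A crossing cut leaves mass at least $m$ on each side.
- If $\tau\notin[a_j,b_j]$, the side of $(j,\tau)$ away from the window has mass less than $m$.

Clipping is monotone and $1$-Lipschitz in each coordinate.

**Fact A.1.** Let $[\cdot]$ be clipping to a box, or the identity. Suppose that $\|[z]-[x]\|\le\rho$ for all $z$ in a subset $Z'\subseteq Z$ of mass at least $\frac34\pi(Z)$. Then $\|[\mathrm{med}(Z)]-[x]\|\le2\rho$.

*Proof.* In each coordinate, points of $Z'$ of total mass at least $\pi(Z)/4$ are, after clipping, at least as far from $[x]$ as the median is. Sum the squared distances over the coordinates. ∎

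Call Halve and Split nodes *settled*. The root is settled. For a settled node $u$, let $Q_u=Q(B_u,m_u)$, let $W_u$ be its diagonal, and let $o_u=\mathrm{med}(B_u)\in Q_u$.

For any node $u$, let $u^*$ be its nearest settled ancestor, possibly $u$ itself, so that $D_{u^*}\le2D_u$. Put $Q_u=Q_{u^*}$, and write $[x]_u$ for clipping to $Q_u$. The windows are nested along every route.

**Lemma A.2.** Every node $u$ satisfies the following.

(a) $\pi(N_u)\le m_u/K^4$, and $B_u\setminus N_u$ has diameter at most $D_u$ after clipping to $Q_u$.

(b) $\pi(B_u)\ge m_u/4$, unless $u$ is a peeled leaf.

(c) If $u$ is settled, then $W_u\le5\sqrt KD_u$.

(d) If $x\in B_u$ and $v$ is a settled node in the subtree of $u^*$, then $\|[x]_u-o_v\|^2\lesssim\kappa_u(x)D_u^2$.

*Proof.* (a) This holds at the root, and it is preserved when the cell and the window shrink at a fixed scale. It is immediate after a Halve step.

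At a closing Split, the groups far from $g_0$ have weights below the cap $K^3m$, so their mass in $B$ is at most $m/K^4$. Thus the stragglers have mass at most $2m/K^4$, while the threshold quadruples. After clipping, all other points lie within $D/5+D/20=D/4$ of the clipped location of $g_0$.

(b) Every child other than a peeled leaf has mass at least its parent's threshold, and thresholds grow by a factor of at most $4$.

(c) For each center $c$, let $\bar z_c$ be the $\pi$-mean of the clipped points of $B\setminus N$ assigned to $c$, if there are any. Their total weighted squared deviation from these means in coordinate $j$ is at most $V^{(j)}$.

The points of $B\setminus N$ whose clipped $j$th coordinate is $b_j$ have mass at least $m/2$. Hence $(b_j-\bar z_{c,j})^2\le2V^{(j)}/m$ for some $c$. Fix a clipped point $z$ of $B\setminus N$. Then
$$(b_j-z_j)^2\le4V^{(j)}/m+2\sum_c(\bar z_{c,j}-z_j)^2,$$
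and the same bound holds for $a_j$. By (a), $\|\bar z_c-z\|\le D$. Therefore $W_u^2\le16V/m+8kD^2\le25KD^2$.

(d) Both points lie in $Q_{u^*}$. This suffices if $u^*$ is a Halve node, and by (c) it suffices if $x\in N_u$. In the remaining case, $x\notin N_{u^*}$. Since $\pi(B_v)\ge2m_{u^*}$, Fact A.1 applies with $Z=B_v$, $Z'=B_v\setminus N_{u^*}$ and $\rho=D_{u^*}$. ∎

Only children of Peel and Split nodes can have stragglers, and there are at most $2k\le K$ such children. By (a) and Cauchy–Schwarz,
$$\sum_uK^{3/2}D_u\sum_{x\in N_u,\ y\in X}w(x,y)\|x-y\|\le K\cdot K^{3/2}\sqrt{\mathcal Et/K^4}=\sqrt{\mathcal EV}.\tag{4}$$

Suppose a tether $(x,Z,\rho)$ holds at $u$. Then $Z\cap B_u$ has mass at least $2m_u$. Its median therefore lies in $Q_u$, and by Fact A.1 it is within $2\rho$ of $x$. Also, $Z\cap B_u$ contains a point outside $N_u$. Using (d), for every $z\in Z\cup\{x\}$ and every settled $v$ in the subtree of $u^*$, we obtain
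$$\mathrm{dist}(z,Q_u)\le3\rho,\qquad\|z-o_v\|\lesssim D_u.\tag{5}$$

### A.2 Progress

For $\mu\in\mathbb R^d$, let $\nu^\mu$ be the measure on cuts $(j,\tau)$ with density $2|\tau-\mu_j|\,d\tau$. Direct integration gives
$$\tfrac12\|x-y\|^2\le\nu^\mu\{\text{cuts separating }x,y\}\le\|x-y\|\,(\|x-\mu\|+\|y-\mu\|).\tag{6}$$
Consider a box that contains $\mu$ and has diagonal $W$. The cuts crossing it have measure between $W^2/2$ and $W^2$. Up to a null set, the crossing cuts that separate $x,y$ are exactly the cuts that separate their clipped images.

For a Split node $u$, let $\delta_u$ be the progress of the chosen cut.

**Lemma A.3.** (a) At a Split node $u$, for every $\mu\in Q_u$, the integral of $\delta\,d\nu^\mu$ over the cuts crossing $Q_u$ is at least $D_u^2/400$.

(b) The Split nodes of any one scale on any one route satisfy $\sum_u\delta_u\lesssim L$.

*Proof.* (a) At a closing node, the integral is at least $W_u^2/2\ge D^2/8$. Suppose the node is not closing, and let $M=K^3m$. For a group $g$ that meets $B$, put
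$$q_i(g)=\frac{\pi(g\cap B_i)}{\pi(g\cap B)},\qquad\zeta_g=\min\{1,\pi'/M\},$$
where $\pi'$ is the mass of $g\cap B$ that the cut separates from the location of $g$. We claim that
$$\theta_{B_i}(g)\le\theta_B(g)\,(q_i(g)+\zeta_g).$$
This is clear if $\pi(g\cap B)\le M$. Otherwise $\theta_B(g)=M$. The side away from the location then has weight $M\zeta_g$, and the other side has $q_i(g)+\zeta_g\ge1$.

Draw a far pair $(g,g')$ with probability proportional to $\theta_B(g)\theta_B(g')$. The claim gives
$$\delta(\sigma)\ge\mathbb E\Big[1-\sum_{i=1,2}q_i(g)q_i(g')-2\zeta_g-2\zeta_{g'}\Big].$$
Here $1-\sum_iq_i(g)q_i(g')$ is the probability that $\sigma$ separates independent random points of $g\cap B$ and $g'\cap B$. Their clipped distance is at least $D/10$, so by (6) this term integrates to at least $D^2/200$.

For a point located at itself, $\zeta_g=0$. For a group located at a center $c$, we have $\pi'\le V^{(j)}/(\tau-c_j)^2$. The density of $\nu^\mu$ on crossing cuts is at most $2(b_j-a_j)$, so
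$$\int\zeta_g\,d\nu^\mu\le\sum_j8(b_j-a_j)\sqrt{V^{(j)}/M}\le8W_u\sqrt{V/M}\le40D^2/\sqrt K.$$
This proves (a) for large $A$.

(b) The points with $\|x-c(x)\|>D/20$ have mass at most $400Km$. Hence $\Pi(B)\le(kK^3m+400Km)^2\le K^8m^2$.

From a non-closing Split $u$ to the next Split of the same scale, $\Pi$ is multiplied by at most $1-\delta_u$, because shrinking the cell or the window cannot increase it. Non-closing nodes have $\Pi>m^2/K^4$, and at most one Split of this scale on the route is closing. Thus $\sum_u\delta_u\le12\ln K+2$. ∎

### A.3 Paths and Outer Windows

The following objects depend on the final tree and are used only in the analysis.

The *spine* is the path from the root to the last processed node. Because the order is depth-first, each subtree hanging off the spine is either a single unprocessed node or has only finished leaves. Decompose these subtrees into paths by always continuing to a child with the most leaves. Including the spine, each route meets at most $2+\log_2k\le L$ paths.

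For a settled node $u$, let $\mu_u=o_v$, where $v$ is the last settled node on the path of $u$. Thus $\mu_u\in Q_u$, and $\mu_u$ is constant along each path.

We define nested *outer windows* $Q_u^+=\prod_j[a_j^+,b_j^+]\supseteq Q_u$. At the root, $Q^+_u=Q_u$, which is the bounding box of $X$. Every other node starts from its parent's outer window. A settled node $u$ then makes the following resets:
$$b_j^+\leftarrow b_j\ \text{ if }\ b_j^+-\mu_{u,j}>2(b_j-\mu_{u,j}),\qquad a_j^+\leftarrow a_j\ \text{ if }\ \mu_{u,j}-a_j^+>2(\mu_{u,j}-a_j).$$

Let $x_u^+$ be $x$ clipped to $Q_u^+$. At a settled node, $Q_u^+$ has diagonal at most $2W_u$, and $\|x_u^+-\mu_u\|\le2\|[x]_u-\mu_u\|$. Lemma A.2(d) and the triangle inequality now give, for every node $u$, every $x\in B_u$ and every settled $v$ in the subtree of $u^*$,
$$\|x_u^+-o_v\|^2\lesssim\kappa_u(x)D_u^2.\tag{7}$$

Define the *drift* by
$$s(x)=\|x-x^+_{\ell(x)}\|,\qquad\Delta=\sum_x\pi(x)s(x)^2.$$
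Each coordinate of $x_u^+$ moves monotonically away from $x_j$ along the route of $x$. In particular, $\|x-x_u^+\|\le s(x)$ on that route.

A finished leaf $\ell$ has mass less than $2m_\ell$. By (7) and Lemma A.2(a),
$$\sum_{x\in B_\ell}\pi(x)\|x-o_{\ell^*}\|^2\lesssim t+\sum_{x\in B_\ell}\pi(x)s(x)^2.\tag{8}$$

### A.4 Inherited Boundary

Let $\mathcal P$ be the total price of all Peel and Split steps. For an ordered pair $(x,y)$ separated at $u$, with $\ell=\ell(x)$, define its *damage* by
$$\mathrm{dam}(x,y)=\|x_u^+-x_\ell^+\|^2+\frac t{\pi(B_\ell)},$$
omitting the second term if $\ell$ is peeled.

**Lemma A.4.** $\sum w(x,y)\,\mathrm{dam}(x,y)\lesssim\mathcal P$, where the sum is over all separated pairs.

*Proof.* Suppose the pair paid a flat fee. The point $x_\ell^+$ is the nearest point of $Q_\ell^+$ to $x_u^+$, and $o_{\ell^*}\in Q_\ell^+$. By (7), the first term of the damage is $\lesssim\kappa_u(x)D_u^2$. The second is at most $4D_u^2$ by Lemma A.2(b).

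Now suppose the pair created a tether $(x,Z,\rho)$ with fee $h$. Then $h\ge\max\{4t/\pi(Z),\rho^2\}$, and the first term of the damage is at most $s(x)^2$. Let $v$ be the last node at which the tether holds. If $v=\ell$, then (2) and (5) bound the damage by $9\rho^2+2t/\pi(Z)\lesssim h$.

Otherwise, (5) gives $s(x)\le\|x-o_{\ell^*}\|\lesssim D_v$, so the damage is $\lesssim D_v^2$ by Lemma A.2(b). The tether fails at the child $v'$ of $v$ that contains $x$. There are two cases.

- If $\pi(Z)<4m_{v'}$ or $\rho>D_{v'}$, then $D_v^2\le4D_{v'}^2\le4h$.
- Otherwise, more than half of the mass of $Z$ was separated from $x$ at nodes where the tether held. These nodes have scale at least $D_v$. Hence this tether contributed at least $w(x,y)D_v^2/2$ to $\mathcal P$ through the loss terms. ∎

### A.5 Bounding the Drift

**Lemma A.5.** $\displaystyle\Delta\lesssim L\Big(\frac{\mathcal P+\sqrt{\mathcal EV}}\lambda+\frac{\mathcal E}{\lambda^2}\Big)$.

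*Proof.* For a settled node $u$ with parent $p$, put $f_u(x)=x_p^+-x_u^+$. Let
$$\Gamma=\sum_u\sum_{x\in B_u}\pi(x)\|f_u(x)\|^2.$$

We first show that $\Delta\le5L\Gamma$. Fix a point $x$, a coordinate $j$, and a path, whose common value of $\mu_u$ we call $\mu$. Let $d_1,d_2,\dots$ be the lengths of the successive nonzero moves of $x^+_j$ on this path, padded with zeros. Say they are caused by resets of $b_j^+$.

After the first move, $x_j^+=b_j^+$. A second move covers more than half of the remaining distance to $\mu_j$, and no move passes $\mu_j$. Hence
$$\Big(\sum_id_i\Big)^2\le(d_1+2d_2)^2\le5\sum_id_i^2.$$
Cauchy–Schwarz over the at most $L$ paths on the route of $x$ gives $\Delta\le5L\Gamma$.

Next we bound $\Gamma$. Suppose $u$ resets $b_j^+$. For every $\tau$ strictly between $b_j$ and the old value of $b_j^+$, the set $S=B_u\cap\{x_j>\tau\}$ has mass less than $m_u$. Since $u$ did not peel, the left side of (3) is at least $\lambda\pi(S)$. Integrate this inequality against $2(\tau-b_j)\,d\tau$, do the symmetric thing for resets of $a_j^+$, and sum over the resets. With $i$ ranging over the earlier tethers that hold at $u$, this gives
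$$\begin{aligned}
\lambda\sum_{x\in B_u}\pi(x)\|f_u(x)\|^2\le{}&\sum_{x\in B_u,\ y\notin B_u}w(x,y)\|f_u(x)\|^2\\
&+\sum_{x,y\in B_u}w(x,y)\,\kappa_u(x)\,\|f_u(x)-f_u(y)\|\,\big(\|f_u(x)\|+\|f_u(y)\|\big)\\
&+\sum_iw_i\Big(\|f_u(x_i)\|^2+\sum_{z\in Z_i\cap B_u}\frac{\pi(z)}{\pi(Z_i)}\|f_u(z)\|^2\Big).
\end{aligned}$$
We sum each of the three terms over $u$. By monotonicity, the sum of the squared moves of a point is at most the square of its total move.

The first term totals $\lesssim\mathcal P$ by Lemma A.4. By (5), the third totals at most $18\sum_iw_i\rho_i^2\le18\mathcal P$, where the sum is now over all tethers.

In the second term, $f_u$ is $1$-Lipschitz and $\|f_u\|\lesssim\sqrt KD_u$. So the pairs with $x\in N_u$ contribute $\lesssim\sqrt{\mathcal EV}$ by (4). For the other pairs, note that each coordinate of $f_u$ is a nondecreasing function of the same coordinate of its argument. The sum of these functions along an initial segment of a route is the identity minus a clipping, which is $1$-Lipschitz. Therefore
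$$\sum_{u:\ x,y\in B_u}\|f_u(x)-f_u(y)\|^2\le\|x-y\|^2.$$
By Cauchy–Schwarz, these pairs contribute at most $2\sqrt{\mathcal E\Gamma}$.

Altogether $\lambda\Gamma\lesssim\mathcal P+\sqrt{\mathcal EV}+\sqrt{\mathcal E\Gamma}$. Solving for $\Gamma$ proves the lemma. ∎

### A.6 Bounding the Total Price

The chosen cut minimizes the ratio of price to progress. We may therefore compare it with any measure on crossing cuts, even one that depends on the final tree.

Fix a path $P$, and let $\mu$ be its common value of $\mu_u$. For a Split node $u\in P$, let $u'$ be the first later settled node on $P$ with $D_{u'}\le D_u/K$. Let $\nu_u$ be the restriction of $\nu^\mu$ to the cuts that cross $Q_u$ but not $Q_{u'}$. If there is no such $u'$, keep all cuts that cross $Q_u$. We say that $u$ *uses* these cuts.

The omitted cuts have measure at most $W_{u'}^2\le25D_u^2/K$. By Lemma A.3(a), $\int\delta\,d\nu_u\ge D_u^2/800$ for large $A$. The price paid at $u$ is thus at most
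$$\frac{800\,\delta_u}{D_u^2}\int\mathrm{price}(\sigma)\,d\nu_u.\tag{9}$$

If $u$ is the first node of $P$ to use a given cut, then every other node of $P$ that uses it has scale in $(D_u/K,D_u]$. There are $L$ such scales, so Lemma A.3(b) gives, for every cut $\sigma$,
$$\sum_{u\in P:\ u\text{ uses }\sigma}\delta_u\lesssim L^2.\tag{10}$$

The main part of (9) comes from the fees of points that are not stragglers. Define
$$F_u=\frac{\delta_u}{D_u^2}\int\sum_{(x,y)\in\mathrm{sep}(\sigma),\ x\notin N_u}w(x,y)\,\mathrm{fee}(x,\sigma)\,d\nu_u.$$
For $Y\subseteq X$, write $\mathcal E(Y)=\sum_{x\in Y,\,y\in X}w(x,y)\|x-y\|^2$.

**Lemma A.6.** Let $B$ be the first cell of $P$. Take any partition of $B$ into $n$ parts, each with a center in $\mathbb R^d$. Let $r(x)$ be the distance from $x$ to the center of its part, and let $U=\sum_{x\in B}\pi(x)(r(x)^2+s(x)^2)$. Then, summing over the Split nodes of $P$,
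$$\sum_uF_u\lesssim L\Lambda\Big(\sqrt{\mathcal E(B)(nt+U)}+\mathcal E(B)\Big).$$

*Proof.* By (7), there is an absolute constant $c_1$ such that $\|x-\mu\|\le s(x)+c_1D_u$ for $x\in B_u\setminus N_u$. Call a part with center $c$ *close* at $u$ if $\|c-\mu\|\le2c_1D_u$. If $x\in B_u\setminus N_u$ lies in a part that is not close, then $\|c-\mu\|\le r(x)+s(x)+\|c-\mu\|/2$. That is,
$$\|c-\mu\|\le2(r(x)+s(x)).\tag{11}$$

Let $x$ lie in the part with center $c$. On cuts $(j,\tau)$ that separate $x$ from $y$, the density of $\nu_u$ is at most
$$2|c_j-\mu_j|+2|x_j-c_j|+2|x_j-y_j|.\tag{12}$$

Consider the last two terms of (12), together with the first term at nodes where the part is not close. Bound the fee by $D_u^2$. The thresholds separating $x,y$ in coordinate $j$ form an interval of length $|x_j-y_j|$. By (10), (11) and Cauchy–Schwarz, these terms contribute
$$\lesssim L^2\sum_{x,y\in B}w(x,y)\|x-y\|\,\big(r(x)+s(x)+\|x-y\|\big)\lesssim L^2\Big(\sqrt{\mathcal E(B)U}+\mathcal E(B)\Big).$$

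It remains to treat the first term of (12) for a part $Y$ that is close at $u$. Put $Y'=(Y\cap B_u)\setminus N_u$ and $U_Y=\sum_{x\in Y}\pi(x)r(x)^2$. Let $h_j(x)$ be the largest fee of $x$ at $u$ over all cuts in coordinate $j$. We claim that
$$\sum_{x\in Y'}\pi(x)h_j(x)^2\lesssim D_u^2\,(t+\Lambda^2U_Y).\tag{13}$$

Order $Y'$ by coordinate $j$, breaking ties arbitrarily. Let $p(x)$ be the mass of the prefix that ends at $x$, including $x$. Let $\bar r(x)$ be the least value for which the points $z$ of this prefix with $r(z)\le\bar r(x)$ have mass at least $p(x)/2$. When $x$ is on the left of the cut, these points form an admissible set $Z$ in (1). The fee of $x$ is then at most
$$\min\{D_u^2,\,8t/p(x)\}+\Lambda D_u\big(r(x)+\bar r(x)\big).$$
For the first summand,
$$\sum_{x\in Y'}\pi(x)\min\{D_u^2,8t/p(x)\}^2\le\int_0^\infty\min\{D_u^2,8t/p\}^2\,dp=16tD_u^2.$$
For the second, fix $\alpha\ge0$ and consider the last $x$ with $\bar r(x)>\alpha$, if there is one. More than half of the mass of its prefix has $r>\alpha$. Hence $\pi\{\bar r>\alpha\}\le2\pi\{r>\alpha\}$ within $Y'$, which gives $\sum_{x\in Y'}\pi(x)\bar r(x)^2\le2U_Y$. Cuts with $x$ on the right are handled in the same way using suffixes. This proves (13).

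By (13) and Cauchy–Schwarz, first over pairs and then over coordinates, the contribution of $Y$ to $F_u$ is at most
$$\frac{2\delta_u}{D_u^2}\sum_j|c_j-\mu_j|\sum_{x\in Y',\,y\in X}w(x,y)|x_j-y_j|\,h_j(x)\lesssim\delta_u\frac{\|c-\mu\|}{D_u}\sqrt{\mathcal E(Y)(t+\Lambda^2U_Y)}.$$
Over the scales at which $Y$ is close, the ratios $\|c-\mu\|/D_u$ form a geometric sequence bounded by $2c_1$. By Lemma A.3(b), the sum over $u$ is $\lesssim L\sqrt{\mathcal E(Y)(t+\Lambda^2U_Y)}$. Cauchy–Schwarz over the parts completes the proof. ∎

**Lemma A.7.** $\mathcal P\lesssim\lambda kt+AL^3\sqrt{\mathcal E(V+\Delta)}$.

*Proof.* By (3), each Peel has price at most $\lambda\pi(S)D^2\le\lambda t$. For Splits, we divide (9) into three parts.

*Fees of non-stragglers.* Apply Lemma A.6 to the spine with the partition given by the centers $c(x)$. There, $nt+U\le kt+V+\Delta$. Every other path that contains a Split has only finished leaves below it. For such a path, use the partition into these leaves, with centers $o_{\ell^*}$.

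Each leaf lies below the first node of at most $L$ paths. By (8) and $kt\le V$, the quantities $nt+U$ sum over all paths to $\lesssim L(V+\Delta)$. The quantities $\mathcal E(B)$ sum to at most $L\mathcal E$. Since $\mathcal E\le V$, Cauchy–Schwarz gives
$$\sum_uF_u\lesssim L^2\Lambda\sqrt{\mathcal E(V+\Delta)}.$$

*Fees of stragglers.* These fees are at most $KD_u^2$. The cuts separating $x,y$ have $\nu_u$-measure at most $2W_u\|x-y\|$. By Lemma A.2(c) and (4), the total contribution is $\lesssim\sqrt{\mathcal EV}$.

*Losses.* By (5) and (6), a tether $i$ that holds at $u$ contributes $\lesssim w_i\rho_i\delta_uD_u$ to (9). Suppose it was created at scale $D_i$. The nodes where it holds lie on one route and have scales at most $D_i$. By Lemma A.3(b), its total contribution is $\lesssim w_i\rho_iLD_i$. On creation, it added at least $w_i\rho_i\Lambda D_i$ to $\mathcal P$. Since $\Lambda=AL$, all losses together contribute $\lesssim\mathcal P/A$. For large $A$, this is at most $\mathcal P/2$ and can be moved to the left side. ∎

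### A.7 Completing the Proof

Substitute $kt\le V/(AL)$ and $\lambda=A^2L^4\sqrt{\mathcal E/V}$ into Lemma A.7, and then into Lemma A.5. This gives
$$\mathcal P\lesssim\frac{\lambda(V+\Delta)}{AL},\qquad\Delta\lesssim\frac{V+\Delta}A.$$
For large $A$, it follows that
$$\Delta\lesssim\frac VA,\qquad\mathcal P\lesssim\frac{\lambda V}{AL}\le2\lambda kt.\tag{14}$$

Suppose the algorithm ended with fewer than $k$ leaves. Then all leaves are finished. By (8) and (14), the points $o_{\ell^*}$ form a set of at most $k-1$ centers of cost $\lesssim kt+\Delta\lesssim V/A$. For large $A$, this contradicts the optimality of $V$. Hence the tree has exactly $k$ leaves.

Each peeled leaf has conductance at most $\lambda$ by (3). By the definition of damage, the conductances of the other leaves sum to at most $\frac1t\sum w(x,y)\,\mathrm{dam}(x,y)$. Lemma A.4 and (14) now give
$$\bar\Psi(T)\lesssim\lambda k+\mathcal P/t\lesssim\lambda k=O(k\log^4k)\sqrt{R_k}.\qquad∎$$
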